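# Loss Discounting: A Direct Proof of the Local Classification Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

No classifier can do well under two distributions that look alike but call for different decisions. The main theorem of *Fisher-Glass Learning* turns this principle into a lower bound on local minimax excess risk. Its proof converts the learner into a test and invokes the Bretagnolle–Huber inequality. Here we give a direct proof. We weight each sample by a decreasing exponential of the learner's loss, at the scale of the learner's own risk. The theorem then follows from one application of Jensen's inequality and the bound $x\mathrm e^{-x}\le1/\mathrm e$. The argument needs no test, total-variation bound, Cauchy–Schwarz step, or data-processing inequality. It keeps the original hypotheses, covers randomized learners, and more than doubles the original constant.

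## 1 Introduction

A learner with small risk has small expected loss under each candidate distribution. Decision separation says that its losses for two candidates cannot both be small on the same sample. These facts do not immediately conflict, because the two expectations are taken under different laws. A lower bound must bring them under one law.

Mansouri [1, Theorem 1] does this for local classification through Le Cam's two-point method [2]. The learner defines a test, test errors are charged to excess risk, and a cited inequality bounds the probability of error. The shortest standard variant replaces the test by the overlap of the two sample laws. It still needs a separate theorem relating that overlap to Kullback–Leibler divergence. We ask whether any such intermediate quantity is needed.

This note makes two contributions:

- **A direct proof.** One chain of three inequalities, Equation (4), leads from the hypotheses to the risk bound. It uses no lemma of [1] and no cited information inequality.
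- **No loss of strength.** The chain proves both the theorem and the exponential bound from which [1] deduces it. Each constant improves by the factor $8/(1+\mathrm e)>2$.

## 2 Local Families and Excess Risk

We use the notation of [1]. The subscript $e$ labels an environment, and $\mathrm e$ is Euler's number. For a law $P$ of $(X,Y)$ and a classifier $g$, put

$$
R_P(g)=P\{g(X)\ne Y\},\qquad \mathcal E_P(g)=R_P(g)-\inf_{g'}R_P(g')\in[0,1].
$$

Environment $e$ has a fixed local family $\mathcal P_e^{\mathrm{loc}}$, parametrized by task and nuisance coordinates. Its minimax excess risk is

$$
\mathfrak R_e(n)=\inf_{\widehat g_n}\ \sup_{P\in\mathcal P_e^{\mathrm{loc}}}\ \mathbb E_P\big[\mathcal E_P(\widehat g_n)\big].
$$

The infimum runs over measurable rules. A rule sees a sample $S_n=((X_i,Y_i))_{i\le n}\sim P^{\otimes n}$ and an independent random seed $U$ whose law does not depend on $P$.

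Let $\lambda_e$ be the least eigenvalue of the efficient task information, with unit eigenvector $u_e$. These enter the argument only through hypothesis (1) below. As usual, $\mathrm{KL}(P\Vert Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $\mathrm{KL}(P\Vert Q)=\infty$ otherwise.

## 3 Classification Difficulty and Loss Discounting

### 3.1 The Local Classification Bound

**Theorem 1 (Local classification difficulty [1]).** *Let $\lambda_e,K_e,c_e,t_{0,e},q>0$. Suppose that for each $t\in(0,t_{0,e}]$ there are laws $P_{e,\pm t}\in\mathcal P_e^{\mathrm{loc}}$, with task coordinates $\pm tu_e$ and arbitrary nuisance coordinates, such that*

$$
\mathrm{KL}(P_{e,+t}\Vert P_{e,-t})\le K_et^2\lambda_e,
\qquad
\inf_g\{\mathcal E_{P_{e,+t}}(g)+\mathcal E_{P_{e,-t}}(g)\}\ge c_et^q.
\tag{1}
$$

*Then, for all $n\ge1$ and $0<t\le t_{0,e}$,*

$$
\mathfrak R_e(n)\ge\frac{c_et^q}{1+\mathrm e}\,\exp(-nK_et^2\lambda_e).
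\tag{2}
$$

*In particular,*

$$
\mathfrak R_e(n)\ge c_0c_e\min\{t_{0,e}^q,(nK_e\lambda_e)^{-q/2}\},
\qquad c_0=\frac1{\mathrm e(1+\mathrm e)}.
\tag{3}
$$

Theorem 1 of [1] is Equation (3) with an unspecified universal constant. Its proof there gives (2) and (3) with $8$ in place of $1+\mathrm e$. The next subsection presents our calculation, and Appendix A gives the complete proof.

### 3.2 The Discounting Mechanism

Fix $t$, and consider a learner whose expected excess risk is at most $r>0$ under both alternatives. Let $A$ and $B$ be the excess risks of its output for $P_{e,+t}$ and $P_{e,-t}$. Let $L$ be the log-likelihood ratio of the sample, with mean $D=\mathbb E_+L$. Writing $\Delta=c_et^q$, we have

$$
A,B\ge0,\qquad A+B\ge\Delta,\qquad \mathbb E_+A\le r,\qquad \mathbb E_-B\le r.
$$

We would like to average $A+B\ge\Delta$ under the minus law, but $\mathbb E_-A$ may be large. Multiplying by the **discount** $\mathrm e^{-A/r}$ removes this obstacle, since $A\mathrm e^{-A/r}\le r/\mathrm e$ on every sample. The discount costs little under the plus law, where $A/r$ has mean at most one. Thus

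$$
\boxed{\ \Delta\,\mathrm e^{-D-1}
\ \le\ \mathbb E_+\big[\Delta\,\mathrm e^{-L-A/r}\big]
\ \le\ \mathbb E_-\big[(A+B)\,\mathrm e^{-A/r}\big]
\ \le\ \frac r{\mathrm e}+r.\ }
\tag{4}
$$

The first step is Jensen's inequality. The second changes measure and uses separation. The third bounds the two terms separately. Solving for $r$ gives (2).

### 3.3 Comparison with Standard Proofs

The shortest earlier proof known to us is shorter than the one in [1]. It combines the additive form of Le Cam's bound [3] with the Bretagnolle–Huber inequality [4; 5, Lemma 2.6]. With $p_\pm$ the densities of $(S_n,U)$, its two stages are

$$
2r\ \ge\ \int(Ap_++Bp_-)\ \ge\ \Delta\int\min(p_+,p_-),
$$

$$
2\int\min(p_+,p_-)\ \ge\ \int\min(p_+,p_-)\int\max(p_+,p_-)
\ \ge\ \Big(\int\sqrt{p_+p_-}\Big)^2
=\big(\mathbb E_+\mathrm e^{-L/2}\big)^2\ \ge\ \mathrm e^{-D}.
$$

This proof introduces three auxiliary integrals: those of the minimum, the maximum, and the geometric mean of the densities. It links them by Cauchy–Schwarz and finishes with a change of measure and Jensen's inequality. Equation (4) keeps those last two steps and replaces everything before them by one pointwise bound.

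Table 1 lists what each route requires. All of them also use the additivity of the log-likelihood and a choice of $t$ with $D\le1$.

**Table 1.** Proofs of the local classification bound.

| Route | Reduces the risk to | Then requires |
|---|---|---|
| Original proof [1] | Test errors, then overlap | Cauchy–Schwarz and Jensen |
| Additive Le Cam with Bretagnolle–Huber | Overlap | Cauchy–Schwarz and Jensen |
| Additive Le Cam with Pinsker | Total variation | Pinsker's inequality |
| Fano type [6, 7] | A pair of Bernoulli laws | Data processing and a binary divergence estimate |
| Loss discounting | No reduction | Jensen and $x\mathrm e^{-x}\le1/\mathrm e$ |

## 4 Related Work

**Two-point lower bounds.** Comparing two nearby alternatives is Le Cam's idea [2]. The version that assumes only a lower bound on the sum of two losses is standard [3], and Merhav [8] develops weighted forms. The statement of Theorem 1 and the final choice of $t$ come from [1].

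**Divergence inequalities.** Bretagnolle and Huber [4] bound overlap in terms of relative entropy. Sason and Verdú [9] derive many related inequalities from pointwise comparisons. Birgé [6] and Gerchinovitz, Ménard, and Stoltz [7] obtain lower bounds through Bernoulli laws, and Baraud [10] gives a short unified proof of several testing bounds. These results concern divergences, events, or $[0,1]$-valued statistics, so applying them requires a reduction from the losses.

**Change of measure.** The use of Jensen's inequality followed by a change of measure in (4) is the classical proof of the easy half of the Donsker–Varadhan formula [11]. Applying that formula to exponentiated losses is standard in risk analysis [12], and Canonne [13] discusses its use for total-variation bounds. The constrained risk inequalities of Brown and Low [14] and Duchi and Ruan [15] are the closest in spirit, since they also move a loss between two laws without a test. They require a $\chi^2$ bound, which (1) does not supply. Our contribution is to apply the discount $\mathrm e^{-A/r}$ directly to the separation inequality. We know of no earlier use of this step.

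## 5 Limitations

**Scope.** The gain is in the proof: the rate is that of [1], and the underlying two-point principle is classical. Both conditions in (1) must still be checked in any application. We do not revisit the audits or experiments of [1], or the geometric tail law that it quotes from earlier work.

**Constants.** Our constant $c_0\approx0.099$ exceeds the original $1/(8\mathrm e)\approx0.046$ and the value $1/(4\mathrm e)\approx0.092$ from the proof displayed in Section 3.3. It is not optimal. The route through Pinsker's inequality gives $(1-2^{-1/2})/2\approx0.146$ in (3), although it does not give (2) at large divergence.

## 6 Conclusion

Discounting by the learner's own loss puts both losses under one law at a constant cost. Decision separation can then be averaged directly, and the local classification bound follows at full strength from a single use of Jensen's inequality.

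## A Proof of the Core Result

*Proof of Theorem 1.* Fix $n\ge1$ and $0<t\le t_{0,e}$. Write $P_\pm=P_{e,\pm t}$ and $\Delta=c_et^q$. Let $\mathbb E_\pm$ denote expectation over $(S_n,U)$ when $S_n\sim P_\pm^{\otimes n}$.

The divergence in (1) is finite. Hence $P_+\ll P_-$, and $L=\sum_{i=1}^n\log\frac{dP_+}{dP_-}(X_i,Y_i)$ is integrable under the plus law, with

$$
D:=\mathbb E_+L=n\,\mathrm{KL}(P_+\Vert P_-)\le nK_et^2\lambda_e.
$$

The plus law of $(S_n,U)$ has density $\mathrm e^L$ with respect to the minus law. So every measurable $h\ge0$ satisfies

$$
\mathbb E_+[\mathrm e^{-L}h]=\mathbb E_-\big[h\,\mathbf 1\{L>-\infty\}\big]\le\mathbb E_-h.
\tag{A.1}
$$

Take any $r>\mathfrak R_e(n)$, so that $r>0$. Choose a rule $\widehat g_n$ whose expected excess risk is at most $r$ throughout the family. Put $A=\mathcal E_{P_+}(\widehat g_n)\ge0$ and $B=\mathcal E_{P_-}(\widehat g_n)\ge0$. Then $\mathbb E_+A\le r$ and $\mathbb E_-B\le r$, while (1) gives $A+B\ge\Delta$ at every outcome. Therefore

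$$
\begin{aligned}
\Delta\,\mathrm e^{-D-1}
&\le\mathbb E_+\big[\Delta\,\mathrm e^{-L-A/r}\big]
&&\text{by Jensen, since }\mathbb E_+[L+A/r]\le D+1,\\
&\le\mathbb E_-\big[(A+B)\,\mathrm e^{-A/r}\big]
&&\text{by (A.1) and }\Delta\le A+B,\\
&\le r/\mathrm e+r
&&\text{since }A\mathrm e^{-A/r}\le r/\mathrm e\text{ and }B\mathrm e^{-A/r}\le B.
\end{aligned}
$$

The bound on $A\mathrm e^{-A/r}$ is $x\le\mathrm e^{x-1}$ at $x=A/r$. Rearranging gives $r\ge\Delta\,\mathrm e^{-D}/(1+\mathrm e)$, and letting $r\downarrow\mathfrak R_e(n)$ proves (2).

Finally, take $t=\min\{t_{0,e},(nK_e\lambda_e)^{-1/2}\}$. Then $nK_et^2\lambda_e\le1$, so (2) yields (3). $\square$
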